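# The Efficiency of Hamiltonian Monte Carlo on ReLU Neural Networks Has a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the energy error of a full leapfrog trajectory when Hamiltonian Monte Carlo samples the posterior of a ReLU network. Dinh, Ho and Nguyen found an error of order $\epsilon$ for one step across an activation boundary, and derived a tuning rule from a product model. For every fixed network, we prove that the global error is $\mathcal O(\epsilon)$ however many boundaries are crossed, and that this order is sharp. We then find the limit law of the error, with explicit constants, for networks with one hidden layer of width $m\to\infty$. When the output is scaled by $m^{-\gamma}$, $1/2\le\gamma<1$, with the matching noise level, the step size scales as $m^{-\max(1/4,\,\gamma-1/2)}$. The optimal acceptance probability falls from $0.651$ to $0.452$ at $\gamma=3/4$. For the standard scaling $\gamma=1/2$, the tuning rule for smooth targets holds at every depth.

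## 1 Introduction

Hamiltonian Monte Carlo (HMC) is a reference method for inference in Bayesian neural networks (Neal, 2011). Its cost depends on how well the leapfrog integrator conserves energy. For smooth product targets in dimension $d$, the step size $\epsilon$ should be of order $d^{-1/4}$ and should be tuned to an acceptance probability of $0.651$ (Beskos et al., 2013).

The gradient of a ReLU log-posterior jumps whenever a neuron switches on or off. Dinh et al. (2024, Theorem 3.3) expressed the error of one leapfrog step as a sum of first-order terms, one for each switch, plus a remainder $\mathcal O(\epsilon^2)$. They suggested that $N$ switches can produce a rejection rate of order $N\epsilon$. For a product of piecewise affine potentials they obtained the step size $d^{-1/2}$ and the acceptance probability $0.45$. They left open how the efficiency depends on the size of an actual network.

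Two obstacles separate that theorem from the acceptance rate on a network. First, a proposal takes $T/\epsilon$ steps. The accumulated remainder bound is then as large as the main terms, which have both signs and may cancel. Second, the neurons interact through the likelihood. The error at a switch depends on where it falls within a step, so a displacement of order $\epsilon$ caused by other neurons can reverse its sign. We deal with both obstacles in this paper.

**Our contributions.** All results concern unmodified leapfrog HMC on network posteriors.

- For any depth and widths, we bound the global error by $\mathcal O(\epsilon)$ with no dependence on the number of switches. We prove a rejection rate of $\Omega(\epsilon)$ for all short travel times and for all but a small fraction of the longer ones (Theorem 3.2).
- Our main result is a central limit theorem for the global error on wide networks with one hidden layer. The variance is an explicit function of the training data (Theorem 3.3).
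- For networks of any depth with the standard scaling, we show that the rule $(d^{-1/4},\,0.651)$ remains exact in the wide limit (Theorem 3.4). The product model therefore gives the wrong prediction for these networks.
- We locate the scaling at which the switches begin to dominate. The step size $d^{-1/2}$ is reached only at the mean-field end of the family (Proposition 3.5).

**Related works.** The closest work is Dinh et al. (2024). The scaling theorems of Beskos et al. (2013) and Dobson et al. (2026) require a product target and a pointwise expansion of the error in powers of $\epsilon$, and both requirements fail here. Crucinio et al. (2023) found a non-classical scaling for Langevin proposals on products of Laplace laws. Tran and Kleppe (2025) restore the order of an integrator by locating each switch. For wide networks, Hron et al. (2022) simplify the posterior by a reparametrization, Pezzetti et al. (2024) study the acceptance rate of Crank–Nicolson proposals, and Tiwary et al. (2026) prove functional inequalities for smooth activations. These papers do not give the law of the leapfrog error on a ReLU posterior.

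Several of our tools come from earlier work. Relating the mean of the error to its variance through volume preservation follows Beskos et al. (2013). Carrying a stationary one-step bound along a numerical trajectory is a device of Chen et al. (2023); see also Balasubramanian (2026, Lemma 6.5). Lemma 3.1 is an elementary case of the regularity of positive parts studied by Savaré (1996).

## 2 Leapfrog HMC for Neural Networks and Its Energy Error

**Bayesian ReLU networks.** Let $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$, and let $\kappa=1-\alpha$ be its jump in slope. This covers ReLU and leaky ReLU. A network with parameters $q=(A_j,b_j)_{j\le M}\in\mathbb R^d$ and layer sizes $d_0,\dots,d_M$ has pre-activations
$$\psi_1=c_1A_1x+b_1,\qquad \psi_j=c_jA_j\sigma(\psi_{j-1})+b_j,$$
and output $f_q(x)=\psi_M$. The constants $c_j>0$ set the scaling. We fix training inputs $x_1,\dots,x_n$ and use the prior $\mathcal N(0,I)$, so the potential energy is
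$$U(q)=\tfrac12|q|^2+V(q),\qquad V(q)=\mathcal L\big(f_q(x_1),\dots,f_q(x_n)\big).$$
The loss $\mathcal L\ge0$ is smooth, and it and its first two derivatives grow at most polynomially. Square loss and cross-entropy both qualify. Gradients are computed by backpropagation with any fixed value of $\sigma'(0)$.

**The leapfrog integrator.** Let $H(q,p)=U(q)+|p|^2/2$, and let $P\propto e^{-H}$ be the canonical distribution. The leapfrog map $\Psi$ sends $z_k=(q_k,p_k)$ to $z_{k+1}$ by
$$p_{k+1/2}=p_k-\tfrac\epsilon2\nabla U(q_k),\qquad q_{k+1}=q_k+\epsilon p_{k+1/2},\qquad p_{k+1}=p_{k+1/2}-\tfrac\epsilon2\nabla U(q_{k+1}).$$
It is a composition of shears and so preserves Lebesgue measure. In particular, for almost every $z_0$ no pre-activation vanishes at any $q_k$. We write $t_k=k\epsilon$, $\Delta_k=H(z_k)-H(z_0)$, and $q(t)$ for the polygon with $q(t_k)=q_k$.

Denote the error of the trapezoidal rule by
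$$\mathcal T_G(q,q')=G(q')-G(q)-\tfrac12\big(\nabla G(q)+\nabla G(q')\big)\cdot(q'-q).$$
It vanishes for quadratic $G$. Expanding $|p_{l+1}|^2-|p_l|^2$ around $p_{l+1/2}$ gives
$$\Delta_k=\frac{\epsilon^2}{8}\big(|\nabla U(q_k)|^2-|\nabla U(q_0)|^2\big)+\sum_{l<k}\mathcal T_V(q_l,q_{l+1}).\tag{1}$$
With $\varphi(t)=G(q(t))$, integration by parts gives
$$\mathcal T_G(q_l,q_{l+1})=\int_{(t_l,t_{l+1})}\big(t_l+\tfrac\epsilon2-t\big)\,d\varphi'(t).\tag{2}$$
The atoms of $d\varphi'$ produce the first-order terms of Dinh et al. (2024).

**Acceptance rate and efficiency.** We always take $z_0\sim P$. The average acceptance probability after $L$ steps is $\mathsf A(\epsilon,L)=\mathbb E[1\wedge e^{-\Delta_L}]$, and the rejection rate is $R=1-\mathsf A$. Volume preservation gives $\mathbb E[G(z_k)e^{-\Delta_k}]=\mathbb E\,G(z_0)$ for $G\ge0$. Hence
$$\mathbb E[G(z_k);\,\Delta_k\le K]\le e^K\,\mathbb E\,G(z_0),\tag{3}$$
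and, identifying $P$ with its density,
$$R(\epsilon,L)=\tfrac12\mathbb E|1-e^{-\Delta_L}|=\tfrac12\|P\circ\Psi^L-P\|_{L^1}.\tag{4}$$
If $\Delta_L$ converges in law to $\mathcal N(v/2,v)$, then $\mathsf A\to2\Phi(-\sqrt v/2)$, where $\Phi$ is the standard normal distribution function. When $\epsilon$ is proportional to a tuning constant $\ell$, the *efficiency* is $\ell$ times this limit, as in Beskos et al. (2013) and Dinh et al. (2024).

## 3 Global Error and Efficiency of Leapfrog HMC on ReLU Networks

A trajectory can cross an activation boundary many times only if most of the crossings are slow, and slow crossings cost little energy. The following lemma makes this precise. For a continuous, piecewise smooth function $g$ on a compact interval, put
$$\|g\|_*=\sup|g|+\sup|g'|+\operatorname{TV}(g'),$$
where $\operatorname{TV}$ is the total variation.

**Lemma 3.1.** *If $g$ is continuous and piecewise polynomial, then $\|g^+\|_*\le3\|g\|_*$ and $\|\sigma(g)\|_*\le3\|g\|_*$.*

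The proof is in Appendix A.1.

**Analysis of global errors.** We say that $U$ *has a kink* if, near some point $q_*$, it equals $U_\pm$ on $\{\pm g\ge0\}$, where $g,U_+,U_-$ are smooth, $g(q_*)=0$, $|\nabla g(q_*)|=1$ and $\nabla U_+(q_*)\ne\nabla U_-(q_*)$.

For example, every network with a hidden layer, scalar output, square loss and distinct inputs has a kink. Let one first-layer pre-activation vanish at $x_1$ only. Take all later weights positive, and make all other hidden units active by large biases. Finally, choose the output bias so that the first residual is nonzero.

**Theorem 3.2.** *Fix a network and a dataset.*

*(a) For each $T>0$ there is $C$ such that, for $\epsilon\le1$, $L\epsilon\le T$ and almost every $z_0$,*
$$1\wedge|\Delta_L|\le C\epsilon\,(1+H(z_0))^C.$$
*In particular, $R(\epsilon,L)=\mathcal O(\epsilon)$.*

*(b) If $U$ has a kink, there are $c,t_*>0$ such that, for all $L,L'\ge0$ with $|L-L'|\epsilon\le t_*$,*
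$$R(\epsilon,L)+R(\epsilon,L')\ge c\,|L-L'|\,\epsilon^2.$$

Taking $L'=0$ gives $R=\Theta(\epsilon)$ for every fixed travel time $0<T\le t_*$. Moreover, in any window of travel times of length $t_*$, those with $R\le\eta\epsilon$ lie in an interval of length $2\eta/c$. Thus cancellation between switches can improve the order only at exceptional travel times. The proof is in Appendix A.2.

**Errors on wide networks.** Consider one hidden layer of $m$ neurons, with scalar output and no output bias. Neuron $j$ has parameters $\theta^j=(a^j,w^j)\in\mathbb R\times\mathbb R^{d_0+1}$, so $d=(d_0+2)m$. Write $\bar x_i=(x_i,1)$ and $\phi_i(a,w)=a\,\sigma(w\cdot\bar x_i)$, and let $\phi=(\phi_1,\dots,\phi_n)$. For labels $y\in\mathbb R^n$ and parameters $\beta,\lambda>0$, set
$$U(q)=\frac12|q|^2+\frac\beta2\Big|\frac1{\sqrt m}\sum_{j=1}^m\phi(\theta^j)-\sqrt m\,\lambda y\Big|^2.\tag{5}$$
When $\lambda=m^{\gamma-1}$, this is regression with the network $m^{-\gamma}\sum_ja^j\sigma(w^j\cdot\bar x)$ and noise variance $m^{1-2\gamma}/\beta$. Output and loss are rescaled together, as in Chizat et al. (2019). The value $\gamma=1/2$ gives the usual Bayesian network with fixed noise, and $\gamma=1$ gives the mean-field scaling of Mei et al. (2018).

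A heuristic calculation shows what to expect. For small $\lambda$ the neurons are nearly harmonic oscillators, and in time $T<\pi$ they make about $mnT/\pi$ switches. By (2), each switch contributes a term of order $\lambda\epsilon$, multiplied by its offset from the middle of the step. If the offsets are independent and uniform, these terms have total variance of order $m\lambda^2\epsilon^2$. The first term of (1) has variance of order $m\epsilon^4$.

To state the result, let $\mathsf K=\mathbb E[\phi(\theta)\phi(\theta)^\top]$ for $\theta\sim\mathcal N(0,I)$, let $\tilde y=(\mathsf K+\beta^{-1}I)^{-1}y$, and define
$$\Sigma_{\rm G}=\frac{(d_0+2)\sin^2T}{16},\qquad \Sigma_{\rm R}=\frac{\kappa^2T}{6\pi}\sum_{i=1}^n\tilde y_i^2\,|\bar x_i|^2.$$

**Theorem 3.3.** *Fix distinct inputs, labels $y\ne0$, $\beta>0$ and $T\in(0,\pi)$. In the model (5), let $m\to\infty$, $\lambda\to0$ and $L\epsilon\to T$, with*
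$$\Sigma_{\rm G}\,m\epsilon^4+\Sigma_{\rm R}\,m\lambda^2\epsilon^2\longrightarrow v\in(0,\infty).$$
*Then $\Delta_L$ converges in law to $\mathcal N(v/2,v)$, and $\mathsf A(\epsilon,L)\to2\Phi(-\sqrt v/2)$.*

The parameter $\lambda$ may tend to zero arbitrarily slowly. The constant $\Sigma_{\rm G}$ is the classical one for a Gaussian target, and $\Sigma_{\rm R}$ is the exact cost of non-differentiability. The proof, in Appendix A.3, treats the neurons as independent particles driven by a common path of residuals. It controls their total error uniformly over such paths.

At the standard scaling we can also allow any depth, loss and travel time.

**Theorem 3.4.** *In the model of Section 2, let $c_j=d_{j-1}^{-1/2}$. Fix the data, the loss and the depth, and let the hidden widths vary in any way such that $d\to\infty$. If $\epsilon=\ell d^{-1/4}$ and $L\epsilon\to T>0$, then $\Delta_L$ converges in law to $\mathcal N(v/2,v)$ with $v=\ell^4\sin^2T/16$.*

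The proof is in Appendix A.4.

**Tuning HMC across scalings.** Theorem 3.3 gives the following guideline, which is proved in Appendix A.5.

**Proposition 3.5.** *Fix the data, $\beta$ and $T$ as in Theorem 3.3, and let $L=\lfloor T/\epsilon\rfloor$. In (a)–(c), let $\lambda=m^{\gamma-1}$ and $\epsilon=\ell\,m^{-\max(1/4,\,\gamma-1/2)}$.*

*(a) If $1/2\le\gamma<3/4$, then $\mathsf A\to2\Phi(-\ell^2\sqrt{\Sigma_{\rm G}}/2)$. The optimal acceptance probability is approximately $0.651$.*

*(b) If $3/4<\gamma<1$, then $\mathsf A\to2\Phi(-\ell\sqrt{\Sigma_{\rm R}}/2)$. The optimal acceptance probability is approximately $0.452$.*

*(c) If $\gamma=3/4$, then $\mathsf A\to2\Phi(-\sqrt{\Sigma_{\rm G}\ell^4+\Sigma_{\rm R}\ell^2}/2)$. The optimal acceptance probability lies strictly between those in (a) and (b).*

*(d) In the mean-field model with labels $\lambda y$, the step size $\epsilon=\ell/(\lambda\sqrt m)$ satisfies*
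$$\lim_{\lambda\to0}\ \limsup_{m\to\infty}\big|\mathsf A-2\Phi(-\ell\sqrt{\Sigma_{\rm R}}/2)\big|=0.$$

## 4 Conclusions and Future Works

The first-order error found by Dinh et al. (2024) persists over a whole trajectory. Whether it determines the step size of a large network depends on the scaling. In the family (5), it dominates exactly when $\gamma>3/4$.

Our results concern acceptance rates at stationarity for a fixed dataset, and they are not mixing-time bounds. At $\gamma=1$ we identify the acceptance rate only in the limit of weak labels. Natural next steps are to treat strong labels, growing datasets, and deep networks with $\gamma>1/2$. The unnormalized networks of Dinh et al. (2024), for which $c_j=1$, are covered by Theorem 3.2, but their wide limit is not treated here.

## A Appendix

### A.1 Proof of Lemma 3.1

Write $g=g_1-g_2$, where $g_1,g_2$ are convex and $g_2''$ is the negative part of the measure $g''$. Then $g^+=\max(g_1,g_2)-g_2$, so the negative part of $(g^+)''$ has mass at most $\operatorname{TV}(g')$. The signed mass of $(g^+)''$ is at most $2\sup|g'|$. Hence
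$$\operatorname{TV}((g^+)')\le2\sup|g'|+2\operatorname{TV}(g'),$$
which gives the first bound. The second follows from $\sigma(g)=\alpha g+\kappa g^+$. ∎

### A.2 Proof of Theorem 3.2

**Upper bound.** Let $k\le L$ be the first index with $|\Delta_k|>1$, or $k=L$ if there is none. Then $1\wedge|\Delta_L|\le|\Delta_k|$. Since $V\ge0$, we have $|z_l|^2\le2H(z_0)+2$ for $l<k$. The gradient grows polynomially, so all positions, momenta and gradients up to time $t_k$ are bounded by a polynomial in $H(z_0)$.

The velocity of the polygon jumps by $-\epsilon\nabla U(q_l)$ at $t_l$. Each coordinate of $q(t)$ on $[0,t_k]$ therefore has norm $\|\cdot\|_*$ at most $C(1+H(z_0))^C$. Bounds of this form are preserved by sums, by products, by $\sigma$ (Lemma 3.1), and by the final composition with $\mathcal L$. So such a bound holds for $\varphi=V\circ q$. By (2), the sum in (1) is at most $\frac\epsilon2\operatorname{TV}(\varphi')$ in absolute value. This proves the pathwise bound, and $R\le\mathbb E[1\wedge|\Delta_L|]$ completes (a).

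**Lower bound.** Let $\mathbf n=\nabla g(q_*)$. Since $U_+=U_-$ on $\{g=0\}$, we have $\nabla U_+(q_*)-\nabla U_-(q_*)=J\mathbf n$ with $J\ne0$. Choose $\delta>0$ so that, on $\mathcal W=\{|q-q_*|\le2\delta,\ |p-\mathbf n|\le2\delta\}$,
$$p\cdot\nabla g(q)\ge\tfrac12,\qquad |p\cdot(\nabla U_+-\nabla U_-)(q)|\ge\tfrac12|J|.$$
For small $\epsilon$, the set
$$E=\{|q-q_*|<\delta,\ |p-\mathbf n|<\delta,\ -\epsilon/8<g(q)<0\}$$
has volume at least $c\epsilon$.

Let $1\le j\le t_*/\epsilon$ with $t_*$ small. The gradient is locally bounded, so orbits from $E$, including their half steps, stay in $\mathcal W$ for $j$ steps forward and backward. Along these polygons $g$ increases at rate at least $1/2$. Consequently, a trajectory of $j$ steps started in $\Psi^{-k}E$, $0\le k<j$, crosses $\{g=0\}$ exactly once, at a time in $(t_k,t_k+\epsilon/4)$. These $j$ sets are therefore disjoint, and each has $P$-measure at least $c\epsilon$.

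On such a trajectory, every step without a crossing has trapezoidal error $\mathcal O(\epsilon^3)$. By (1) and (2), $|\Delta_j|\ge|J|\epsilon/8-C\epsilon^2$. Since $\epsilon\le t_*$ is small, (4) gives $R(\epsilon,j)\ge cj\epsilon^2$. Composition with $\Psi$ is an isometry of $L^1$, so (4) also gives
$$R(\epsilon,|L-L'|)\le R(\epsilon,L)+R(\epsilon,L').$$
This proves (b). ∎

### A.3 Proof of Theorem 3.3

Throughout, $m$ is large and constants do not depend on $m$. In Steps 1–4 they may depend on the radius $B$ defined below.

**Step 1: Reduction to a driven neuron.** For small $r\in\mathbb R^n$ and a position–momentum pair $\zeta=(\theta,\xi)$ of one neuron, put
$$u(\theta)=\tfrac12|\theta|^2+r\cdot\phi(\theta),\qquad h(\zeta)=u(\theta)+\tfrac12|\xi|^2,\qquad \nu\propto e^{-h}.$$
Since $|\phi(\theta)|\le C|\theta|^2$, the mean $\mu(r)=\mathbb E_\nu\phi$ is smooth near $0$, with $\mu(0)=0$ and $\mu'(0)=-\mathsf K$. By the implicit function theorem, the equation $r=\beta(\mu(r)-\lambda y)$ has a solution $r=-\lambda\tilde y+\mathcal O(\lambda^2)$. We fix this $r$. Both $\Sigma_{\rm G}$ and $\Sigma_{\rm R}$ are positive, so the hypotheses imply
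$$r\to0,\qquad \epsilon^2+\epsilon|r|\le Cm^{-1/2},\qquad \epsilon\sqrt m\to\infty.\tag{6}$$
The density of $\nu$ converges to the standard Gaussian density and is bounded by $Ce^{-|\zeta|^2/3}$.

Let $F(q)=m^{-1/2}\sum_j(\phi(\theta^j)-\mu(r))$. Expanding the square in (5) gives
$$H=\sum_jh(\zeta^j)+\tfrac\beta2|F|^2+\text{const}.$$
Under $\nu^{\otimes m}$ we have $\mathbb E|F|^2\le C$. Jensen's inequality bounds the normalizing constant from below, so
$$\frac{dP}{d\nu^{\otimes m}}=\frac{e^{-\beta|F|^2/2}}{Z_m},\qquad Z_m\ge c>0.\tag{7}$$
Until the end of Step 4, expectations refer to $\nu$ or $\nu^{\otimes m}$.

For a deterministic path $\rho=(\rho_0,\dots,\rho_L)$ in $\mathbb R^n$, define
$$\|\rho\|_k^2=|\rho_0|^2+\epsilon^{-1}\sum_{l<k}|\rho_{l+1}-\rho_l|^2,\qquad \mathcal R_B=\{\rho:\|\rho\|_L\le B\}.$$
Paths in $\mathcal R_B$ satisfy $|\rho_k|\le C$ and $|\rho_k-\rho_l|\le B|t_k-t_l|^{1/2}$.

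The neuron *driven by* $\rho$ is the leapfrog trajectory $\zeta_k=(\theta_k,\xi_k)$ from $\zeta$ that uses, at index $k$, the gradient
$$g_k=\theta_k+\nabla\phi(\theta_k)^\top s_k,\qquad s_k=r+m^{-1/2}\rho_k.$$
For a sequence indexed by steps, a bar denotes the average of consecutive terms, as in $\bar\rho_l=(\rho_l+\rho_{l+1})/2$. Set
$$W_k=m^{-1/2}\sum_{l<k}\bar\rho_l\cdot\big(\phi(\theta_{l+1})-\phi(\theta_l)\big),\qquad D_k(\zeta;\rho)=h(\zeta_k)-h(\zeta)+W_k.$$
In the network, every neuron is driven by the random path $\hat\rho_k=\beta F(q_k)$. For this path the terms $W_k$ of the $m$ neurons add up to $\frac\beta2(|F(q_k)|^2-|F(q_0)|^2)$. Therefore
$$\Delta_k=\sum_{j=1}^mD_k(\zeta^j;\hat\rho).\tag{8}$$

The calculation behind (1) gives
$$D_k=\frac{\epsilon^2}8\big(|g_k|^2-|g_0|^2\big)+\sum_{l<k}\Big[\bar s_l\cdot\mathcal T_l-\tfrac14(s_{l+1}-s_l)\cdot\mathcal S_l\Big],\tag{9}$$
where $\mathcal T_l=\mathcal T_\phi(\theta_l,\theta_{l+1})$ and $\mathcal S_l=[\nabla\phi(\theta_{l+1})-\nabla\phi(\theta_l)](\theta_{l+1}-\theta_l)$. The function $\phi_i$ is quadratic on each side of the hyperplane $\{w\cdot\bar x_i=0\}$. If step $l$ does not cross that hyperplane, the $i$-th component of $\mathcal T_l$ is zero, and that of $\mathcal S_l$ is $\epsilon^2$ times a quadratic form in $\xi_{l+1/2}$.

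If some $\theta_l$ with $l\le k$ lies on one of the hyperplanes, we reset $D_k$ to zero. For each $\rho$ this affects a null set, and (8) still holds almost surely.

Let $\rho\in\mathcal R_B$. Since $|g_k|\le C|\theta_k|$, every state of the driven neuron, including the half steps, has norm between $|\zeta|/C$ and $C|\zeta|$. The coordinates of its polygon $\theta(t)$ have $\|\cdot\|_*\le C|\zeta|$. Off the null set, Lemma 3.1 and (2) give
$$\sum_l(|\mathcal T_l|+|\mathcal S_l|)\le C\epsilon|\zeta|^2.\tag{10}$$
Together with (6), this shows that for every $\zeta$,
$$|D_k|\le Cm^{-1/2}|\zeta|^2,\qquad |W_{l+1}-W_l|\le C\epsilon m^{-1/2}|\zeta|^2.\tag{11}$$

**Step 2: The error of one neuron.** Let $\theta^0(t)=(a^0(t),w^0(t))=\theta\cos t+\xi\sin t$, and let $\dot\phi^0(t)=\frac d{dt}\phi(\theta^0(t))$. If $w\cdot\bar x_i\ne0$, then $w^0(t)\cdot\bar x_i$ has a unique zero $\tau_i$ in $[0,\pi]$. At this time $\dot\phi^0_i$ jumps by
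$$J_i=\kappa\,a^0(\tau_i)\,|\dot w^0(\tau_i)\cdot\bar x_i|.$$
Let $\mathcal Z$ be the open set of $\zeta$ for which all $w\cdot\bar x_i\ne0$ and $\tau_1,\dots,\tau_n,T$ are distinct. The vectors $\bar x_i$ are pairwise linearly independent, so $\mathcal Z$ has full measure.

Fix a compact set $\mathcal K\subset\mathcal Z$. Apply the implicit function theorem successively at the $n$ crossings. For small $r$ and $\zeta\in\mathcal K$, it gives a solution $\theta^r$ of $\ddot\theta=-\nabla u(\theta)$ on $[0,\pi]$, made of linear flows, that crosses each hyperplane exactly once and transversally. The crossing times $\tau_i^r$ are smooth in $(r,\zeta)$, so $\tau_i^r\to\tau_i$ in $C^2$ on $\mathcal K$. Define the offsets
$$\omega_i=\tfrac12-\{\tau_i^r/\epsilon\},$$
where braces denote the fractional part. Put $\omega_i=0$ where no solution of this kind exists.

*The offsets become independent and uniform.* We claim that for $f\in L^1(d\zeta)$ and Riemann integrable $G$,
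$$\int f(\zeta)\,G(\omega)\,d\zeta\longrightarrow\int f\,d\zeta\int_{[-1/2,1/2]^n}G.\tag{12}$$
Write $\xi^w$ for the momentum of $w$. The gradient $\nabla\tau_i$ is a rational function of $\zeta$, with norm
$$|\bar x_i|\,\big[(w\cdot\bar x_i)^2+(\xi^w\cdot\bar x_i)^2\big]^{-1/2}.$$
By pairwise independence of the $\bar x_i$, there is a point near which $\nabla\tau_i$ is unbounded while all the other $\nabla\tau_j$ are bounded. Hence, for $\mathbf k\in\mathbb Z^n\setminus\{0\}$, the rational function $\nabla(\mathbf k\cdot\tau)$ is nonzero almost everywhere.

Let $f$ be smooth and compactly supported in $\mathcal Z\cap\{\nabla(\mathbf k\cdot\tau)\ne0\}$. One integration by parts gives $\int f\exp(2\pi\mathrm i\,\mathbf k\cdot\tau^r/\epsilon)\,d\zeta=\mathcal O(\epsilon)$. Such $f$ are dense in $L^1$, so Weyl's criterion proves (12). For fixed $G$, the convergence is uniform over compact subsets of $L^1$.

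*The numerical crossings have the same offsets.* The following estimates are uniform in $\zeta\in\mathcal K$ and $\rho\in\mathcal R_B$. Since $s_k\to0$, the polygon and its velocity converge uniformly to $\theta^0$ and $\dot\theta^0$. The polygon therefore crosses hyperplane $i$ once, at a time $\hat\tau_i$, if $\tau_i<T$, and does not cross it otherwise.

Define $\vartheta=\arccos(1-\epsilon^2/2)=\epsilon+\mathcal O(\epsilon^3)$ and $c_\epsilon=(1-\epsilon^2/4)^{-1/2}$. Variation of constants gives
$$\theta_k=\theta\cos k\vartheta+c_\epsilon\xi\sin k\vartheta-\epsilon c_\epsilon{\sum_{l<k}}'\sin((k-l)\vartheta)\,\nabla\phi(\theta_l)^\top s_l,$$
$$\theta^r(t)=\theta^0(t)-\int_0^t\sin(t-t')\,\nabla\phi(\theta^r(t'))^\top r\,dt',$$
where the prime on the sum halves the term $l=0$.

Let $\mathcal E=\sup_{t\le t_L}|\theta(t)-\theta^r(t)|$. The integrand above has total variation $\mathcal O(|r|)$, so its Riemann sum has error $\mathcal O(|r|\epsilon)$. By transversality, $\theta_l$ and $\theta^r(t_l)$ lie strictly on the same side of every hyperplane for all but $C(1+\mathcal E/\epsilon)$ indices $l$. Subtracting the two formulas and interpolating between grid points yields
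$$\mathcal E\le C\big(\epsilon^2+m^{-1/2}+|r|\epsilon+|r|\mathcal E\big).$$
By (6), $\mathcal E=o(\epsilon)$, and so $\hat\tau_i-\tau_i^r=o(\epsilon)$.

By (12), the probability that $\tau_i^r/\epsilon$ is within $o(1)$ of an integer tends to zero. Off this event, (2) shows that the $i$-th component of $\mathcal T_l$ at the crossing step is $\epsilon(J_i\omega_i+o(1))$.

*The approximation.* Define the following variables, which do not depend on $\rho$:
$$X_k=\frac{\sqrt m\,\epsilon^2}8\big(|\theta^0(t_k)|^2-|\theta|^2\big)+\sqrt m\,\epsilon\sum_ir_iJ_i\omega_i\mathbf 1\{\tau_i<t_k\}.$$
By (10), replacing every explicit $s_l$ by $r$ in the sum in (9) changes $\sqrt mD_k$ by $\mathcal O(\epsilon|\zeta|^2)$. Also, the probability that $\tau_i$ is within $o(1)$ of $t_k$ tends to zero uniformly in $k$. We now exhaust $\mathcal Z$ by compact sets and use domination by $C|\zeta|^2$. Uniformly in $k$, $l$ and $\rho\in\mathcal R_B$, we obtain
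$$\big\|\sqrt mD_k-X_k\big\|_{L^2}\to0,\qquad \Big\|\frac{\phi(\theta_{l+1})-\phi(\theta_l)}\epsilon-\dot\phi^0(t_l)\Big\|_{L^2}\to0.\tag{13}$$

Under the standard Gaussian law, $\tau_i$ is uniform on $(0,\pi)$. It is independent of the amplitude $|\dot w^0(\tau_i)\cdot\bar x_i|$, which has second moment $2|\bar x_i|^2$. The variable $a^0(\tau_i)$ is standard normal and independent of both. Hence $J_i^2\mathbf 1\{\tau_i<T\}$ has mean $2\kappa^2|\bar x_i|^2T/\pi$. The variable $|\theta^0(T)|^2-|\theta|^2$ has second moment $4(d_0+2)\sin^2T$. A uniform offset has mean $0$ and variance $1/12$. Thus (12) gives the first of the limits
$$\mathbb EX_L^2\to v,\qquad \mathbb E[X_L\phi(\theta)]\to0,\qquad \sup_{k\le L,\ t\in[0,\pi]}\big|\mathbb E[X_k\dot\phi^0(t)]\big|\to0.\tag{14}$$
For the other two, change the signs of $a$ and of its momentum. The first term of $X_k$ is even under this change, while $\phi$ and $\dot\phi^0$ are odd, so this term contributes nothing in the Gaussian limit. The second term contributes nothing by (12). The convergence is uniform because $\dot\phi^0(t)$ and $J_i\mathbf 1\{\tau_i<t\}$ are $L^2$-continuous in $t$.

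**Step 3: The mean error.** We prove that, uniformly in $k$ and $\rho\in\mathcal R_B$,
$$m\,\mathbb ED_k=\tfrac12\mathbb EX_k^2+o(1).\tag{15}$$
Let $\delta_k=h(\zeta_k)-h(\zeta)=D_k-W_k$. The driven map preserves volume, so $\mathbb Ee^{-\delta_k}=1$. Taylor expansion, (11) and the Gaussian tails of $\nu$ give
$$\mathbb E\delta_k=\tfrac12\mathbb E\delta_k^2+\mathcal O(m^{-3/2}).\tag{16}$$

To compute $\mathbb EW_k$, use the midpoint $(\chi,\varpi)=(\bar\theta_l,\xi_{l+1/2})$ of step $l$ as the integration variable. The map $\zeta\mapsto(\chi,\varpi)$ is a volume-preserving bijection. Put $\chi^\pm=\chi\pm\epsilon\varpi/2$ and
$$h^*(\chi,\varpi)=\tfrac12\sum_\pm h\big(\chi^\pm,\ \varpi\mp\tfrac\epsilon2\nabla u(\chi^\pm)\big).$$
The function $h^*$ is even in $\varpi$, and $\phi(\chi^+)-\phi(\chi^-)$ is odd. With $\delta_l^*=h^*(\chi,\varpi)-h(\zeta)$, it follows that
$$\mathbb E\big[(\phi(\theta_{l+1})-\phi(\theta_l))\,e^{-\delta_l^*}\big]=0,\qquad \delta_l^*=\bar\delta_l+\mathcal O(\epsilon m^{-1/2}|\zeta|^2).\tag{17}$$
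The second relation holds because $g_k-\nabla u(\theta_k)=\mathcal O(m^{-1/2}|\zeta|)$. Expanding the exponential gives
$$\mathbb E[W_{l+1}-W_l]=\mathbb E[(W_{l+1}-W_l)\bar\delta_l]+\mathcal O(\epsilon^2m^{-1}+\epsilon m^{-3/2}).$$
Sum over $l<k$, use $\sum_{l<k}(W_{l+1}-W_l)\bar W_l=W_k^2/2$, and add (16). The result is
$$\mathbb ED_k=\tfrac12\mathbb ED_k^2-\sum_{l<k}\mathbb E\big[(W_{l+1}-W_l)(D_k-\bar D_l)\big]+o(1/m).$$
By (13) and (14), each term of the sum is $o(\epsilon/m)$, uniformly. This proves (15).

**Step 4: Uniformity over the driving path.** We use two published results.

1. For $j=1,2$, the unit ball of the Sobolev space $W^{j,2}[0,1]$ can be covered by $\exp(C\eta^{-1/j})$ sup-norm balls of radius $\eta\le1$ (Birman and Solomyak, 1967).

2. Let $\mathcal F$ be a class of measurable functions with $|f|\le f_*$ and $\mathbb Ef^2<\delta^2$ for all $f\in\mathcal F$. Let $N_{[\,]}(s)$ be the least number of brackets of $L^2$-width $s$ that cover $\mathcal F$, and let $\Lambda=1\vee\log N_{[\,]}$. Then, with a universal constant (van der Vaart, 1998, Lemma 19.34),
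$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1{\sqrt m}\sum_j\big(f(\zeta^j)-\mathbb Ef\big)\Big|\le C\int_0^\delta\!\sqrt{\Lambda(s)}\,ds+C\sqrt m\,\mathbb E\Big[f_*;\ f_*>\frac{\delta\sqrt m}{\sqrt{\Lambda(\delta)}}\Big].\tag{18}$$

Expectations and probabilities of suprema are outer ones. We claim that $\mathcal F=\{\sqrt mD_k(\cdot\,;\rho):k\le L,\ \rho\in\mathcal R_B\}$ satisfies
$$\Lambda(s)\le Cs^{-3/2}\qquad(0<s\le1).\tag{19}$$

*A partition of the paths.* Put $I_k=\epsilon\sum_{l<k}\rho_l$. The piecewise cubic function
$$I(t_k+\epsilon x)=I_k+\epsilon x\rho_k+\epsilon x^2(x-1)(\rho_{k+1}-\rho_k),\qquad0\le x\le1,$$
has $I(t_k)=I_k$, $\dot I(t_k)=\rho_k$ and $W^{2,2}$-norm at most $C$. Apply the first result to $I$ and to $\dot I$. For $\eta\le1$, it splits $\mathcal R_B$ into at most $e^{C/\eta}$ cells such that any two paths $\rho,\rho'$ in a cell satisfy
$$\max_k|\rho_k-\rho_k'|\le\eta,\qquad \max_k\Big|\epsilon\sum_{l<k}(\rho_l-\rho_l')\Big|\le\eta^2.\tag{20}$$

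*An exceptional set.* Fix a cell and a path $\rho$ in it. For the neuron driven by $\rho$, let $G_{il}=w_l\cdot\bar x_i$ and $\dot G_{il}=\xi^w_{l+1/2}\cdot\bar x_i$. For $\varsigma,\varsigma'>0$,
$$\mathbb E\big[|\zeta|^4;\,|G_{il}|\le\varsigma|\zeta|\big]\le C\varsigma,\qquad \mathbb E\big[|\zeta|^4;\,|G_{il}|\le\varsigma|\zeta|,\ |\dot G_{il}|\le\varsigma'|\zeta|\big]\le C\varsigma\varsigma'.\tag{21}$$
To see this, change variables to $\zeta_l$ or to $(\theta_l,\xi_{l+1/2})$. These maps preserve volume and change norms by a bounded factor. Within a ball of radius $j$, the two sets have volumes at most $C\varsigma j^C$ and $C\varsigma\varsigma'j^C$. Summing over unit shells against the Gaussian bound on the density gives (21).

Let $\mathcal B$ be the set of $\zeta$ for which at least one of the following holds:

- some $G_{il}$ changes sign in step $l$, and $|\dot G_{il}|\le\eta^{2/3}|\zeta|$;
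- some $|G_{il}|\le C_1m^{-1/2}\eta^{4/3}|\zeta|$, where $C_1$ is chosen below.

In the first case, $|G_{il}|\le\epsilon\eta^{2/3}|\zeta|$. A union bound, (21) and (6) therefore give
$$\mathbb E[|\zeta|^4;\mathcal B]\le CL(\epsilon+m^{-1/2})\eta^{4/3}\le C\eta^{4/3}.$$
Apply Lemma 3.1 to $w(t)\cdot\bar x_i$. It shows that the sum of $|\dot G_{il}|$ over all sign changes is at most $C|\zeta|$. Off $\mathcal B$, the number $N$ of sign changes thus satisfies $1+N\le C\eta^{-2/3}$.

*Stability off $\mathcal B$.* Write $\nabla\phi_i(\theta_l)=Q_{il}\theta_l$, where the bounded matrix $Q_{il}$ is determined by the sign of $G_{il}$. For $\rho'$ in the same cell, run the recursion driven by $\rho'$ with these matrices held fixed, and call its positions $\theta_l'$. The two gradients differ by
$$\Big(\mathrm{Id}+\sum_is'_{l,i}Q_{il}\Big)(\theta_l'-\theta_l)+m^{-1/2}\nabla\phi(\theta_l)^\top(\rho_l'-\rho_l).$$
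The sequence $\nabla\phi(\theta_l)$ has supremum and total variation at most $C(1+N)|\zeta|$. By summation by parts and (20), the accumulated effect of the second term on the half-step momentum is at most $Cm^{-1/2}\eta^2(1+N)|\zeta|$. The discrete Grönwall inequality then bounds the differences of positions and of half-step momenta by
$$Cm^{-1/2}\eta^{4/3}|\zeta|,$$
with $C$ independent of $C_1$. For $C_1$ large, $\theta_l'$ and $\theta_l$ therefore lie strictly on the same side of every hyperplane. So $\theta_l'$ is the true trajectory driven by $\rho'$.

Now compare the two versions of (9). The change of trajectory alters the boundary term and each of the at most $N$ crossing terms by at most $Cm^{-1/2}\eta^{4/3}|\zeta|^2$. It alters every other term by at most $\epsilon^2$ times this amount. By (10), the change in the coefficients $s_l$ contributes at most $C\epsilon m^{-1/2}\eta|\zeta|^2$. Hence, off $\mathcal B$,
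$$\sqrt m\,\max_k|D_k(\zeta;\rho')-D_k(\zeta;\rho)|\le C\eta^{2/3}|\zeta|^2.$$

*A partition of the times.* Group the indices $k$ by the value of $\lfloor t_k\eta^{-4/3}\rfloor$. This gives at most $C\eta^{-4/3}$ groups, each spanning at most $\eta^{4/3}/\epsilon$ steps. For a given group, let $\mathcal B'$ be the event that the neuron driven by $\rho$ has a sign change in one of these steps. A sign change forces $|G_{il}|\le C\epsilon|\zeta|$, so (21) gives $\mathbb E[|\zeta|^4;\mathcal B']\le C\eta^{4/3}$. Off $\mathcal B\cup\mathcal B'$, formula (9) and the Hölder bound on $\rho$ show that $\sqrt mD_k(\zeta;\rho)$ varies by at most $C\eta^{2/3}|\zeta|^2$ within the group.

On $\mathcal B\cup\mathcal B'$ we use (11). All functions from one cell and one group thus lie within $C|\zeta|^2(\eta^{2/3}+\mathbf 1_{\mathcal B\cup\mathcal B'})$ of a single function. This defines a bracket of $L^2$-width $C\eta^{2/3}$. There are at most $e^{C/\eta}$ such brackets, which proves (19).

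*Consequences.* The differences $\sqrt m(D_k(\cdot\,;\rho)-D_k(\cdot\,;0))$ also satisfy (19). They are bounded by $C|\zeta|^2$, and by (13) their $L^2$-norms tend to zero uniformly. For each fixed $\delta\le1$, the right side of (18) for this class is $C\delta^{1/4}+o(1)$. By (15), $m(\mathbb ED_k(\cdot\,;\rho)-\mathbb ED_k(\cdot\,;0))\to0$ uniformly. Therefore, for every $B$,
$$\mathbb E\sup_{k\le L,\ \rho\in\mathcal R_B}\Big|\sum_j\big(D_k(\zeta^j;\rho)-D_k(\zeta^j;0)\big)\Big|\to0.\tag{22}$$
Applying (18) and (15) to $\rho=0$ alone gives a constant $C_0$, independent of $B$, with
$$\mathbb E\max_{k\le L}\Big|\sum_jD_k(\zeta^j;0)\Big|\le C_0.\tag{23}$$
By (7), both conclusions also hold under $P$, after enlarging $C_0$.

**Step 5: The actual driving path.** Constants in this step do not depend on $B$. We first show that
$$\mathbb E_P|\hat\rho_0|^2\le C,\qquad \mathbb E_P|\hat\rho_1-\hat\rho_0|^2\le C\epsilon^2.\tag{24}$$
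The first bound follows from (7). For the second, replace $\hat\rho_0$ by $0$ in the first leapfrog step. This changes $F(q_1)$ by at most
$$C\epsilon^2(1+|\hat\rho_0|)^2\,m^{-1}\sum_j|\zeta^j|^2,$$
which has $L^2(P)$-norm $\mathcal O(\epsilon^2)$ by (7). After the replacement, $F(q_1)-F(q_0)$ is $m^{-1/2}$ times a sum of increments $\phi(\theta_1^j)-\phi(\theta_0^j)$, which are i.i.d. under $\nu^{\otimes m}$. Each has second moment $\mathcal O(\epsilon^2)$ and, by (17), mean $\mathcal O(\epsilon m^{-1/2})$. With (7), this proves (24).

Let $\mathcal G$ be the event that $|\sum_jD_k(\zeta^j;\rho)|\le K$ for all $k\le L$ and $\rho\in\mathcal R_B$. By (22) and (23), $\limsup_mP(\mathcal G^c)\le C_0/K$.

If $\|\hat\rho\|_l\le B$, the path that follows $\hat\rho$ up to index $l$ and is constant afterwards belongs to $\mathcal R_B$. Since $D_l$ depends only on $\rho_0,\dots,\rho_l$, formula (8) then gives $\Delta_l\le K$ on $\mathcal G$. By considering the first $k$ with $\|\hat\rho\|_k>B$, we see that on $\mathcal G\cap\{\hat\rho\notin\mathcal R_B\}$,
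$$|\hat\rho_0|^2+\epsilon^{-1}\sum_{l<L}|\hat\rho_{l+1}-\hat\rho_l|^2\,\mathbf 1\{\Delta_l\le K\}>B^2.$$
By (3) and (24), the left side has expectation at most $Ce^K$. Hence
$$\limsup_mP(\hat\rho\notin\mathcal R_B)\le C_0/K+Ce^K/B^2.$$
We make this arbitrarily small by choosing first $K$ and then $B$. Now (8) and (22) give
$$\Delta_L-\sum_jD_L(\zeta^j;0)\to0\quad\text{in }P\text{-probability}.$$

**Step 6: The limit law.** Under $\nu^{\otimes m}$, the pair $\big(\sum_jD_L(\zeta^j;0),\,F(q_0)\big)$ is a sum of i.i.d. vectors. Lyapunov's condition holds by (11). By (13)–(15), the pair converges in law to $\mathcal N(v/2,v)\otimes\mathcal N(0,\mathsf K)$. Passing to $P$ reweights by the bounded continuous function $e^{-\beta|F|^2/2}$ of the second component. The limiting components are independent, so the limit law of the first is unchanged. Step 5 completes the proof. ∎

### A.4 Proof of Theorem 3.4

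**Moments under Gaussian laws.** Let $q,q',\mathbf e\in\mathbb R^d$ be centred and jointly Gaussian, with i.i.d. coordinate triples whose three variances lie in $[1/4,4]$. Let $\varsigma^2$ be the variance of a coordinate of $q'-q$. We claim the following, uniformly in the widths.

(i) All moments of $V(q)$, $\mathbf e\cdot\nabla V(q)$ and $|\nabla V(q)|$ are bounded.

(ii) $\|\mathbf e\cdot\nabla V(q')-\mathbf e\cdot\nabla V(q)\|_{L^2}\to0$ as $\varsigma\to0$.

Fix an input. Let $\psi,\psi'$ be the pre-activations of a unit at $q,q'$, and let a dot denote differentiation in the direction $\mathbf e$. Let $\mathsf h,\mathsf h'$ be the outputs of the preceding layer, and let $\langle\cdot\rangle$ denote the average over its units.

Given the earlier layers, $\psi,\psi',\dot\psi,\dot\psi'$ are centred and jointly Gaussian. The conditional variances of $\psi$ and $\dot\psi$ are at most $C\langle1+\mathsf h^2+\dot{\mathsf h}^2\rangle$. By Jensen's inequality and induction over the layers, all their moments are bounded, and the same holds at $q'$. The conditional variances of $\psi'-\psi$ and $\dot\psi'-\dot\psi$ are at most
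$$C\big\langle(\mathsf h'-\mathsf h)^2+(\dot{\mathsf h}'-\dot{\mathsf h})^2+\varsigma^2(1+\mathsf h^2+\dot{\mathsf h}^2)\big\rangle.$$
The bias gives $\psi$ a bounded density. So if $\psi'-\psi\to0$ in $L^2$, the probability that $\psi$ and $\psi'$ have different signs tends to zero. By Hölder's inequality and a second induction, the differences of the outputs and of their derivatives tend to zero in $L^2$ in every layer.

The growth conditions on $\mathcal L$ now give (i) and (ii). For the moments of $|\nabla V|$, take $\mathbf e$ independent of $q$. Let $P_0$ be the standard Gaussian law of $(q,p)$. Since $V\ge0$, (i) and Jensen's inequality give $P\le CP_0$.

**Comparison with the prior dynamics.** Let $q_k^0$ and $\Delta_k^0=\frac{\epsilon^2}8(|q_k^0|^2-|q_0|^2)$ be the position and energy error obtained from $z_0$ when $V=0$. Put
$$\Gamma(q,p)=1+|\nabla V(q)|^2+|q\cdot\nabla V(q)|+|p\cdot\nabla V(q)|.$$
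Split step $l$ into a half kick by $q_l$, a half kick by $\nabla V(q_l)$, the drift, a half kick by $\nabla V(q_{l+1})$, and a half kick by $q_{l+1}$. Follow the $2\times2$ Gram matrix of $(q,p)$ through these operations.

The two kicks by $\nabla V$ change it by at most $C\epsilon\Gamma(q_l,p_{l+1/2})$ and $C\epsilon\Gamma(q_{l+1},p_{l+1/2})$. The other operations act on it linearly, exactly as when $V=0$, and their products are bounded up to time $t_L$. Thus (1) gives
$$|\Delta_k-\Delta_k^0|\le\sum_{l<k}Y(q_l,p_{l+1/2}),\tag{25}$$
where
$$Y(q,p)=|\mathcal T_V(q,q+\epsilon p)|+C\epsilon^2\big[\Gamma(q,p)+\Gamma(q+\epsilon p,p)\big].$$

Let $\tilde p=p-\epsilon q/2$ and $\varphi(t)=V(q+t\tilde p)$. Then
$$\mathcal T_V(q,q+\epsilon\tilde p)=\int_0^\epsilon\big[\varphi'(t)-\tfrac12\varphi'(0)-\tfrac12\varphi'(\epsilon)\big]dt.$$
By (i) and (ii), $\|Y(q,\tilde p)\|_{L^2(P_0)}=o(\epsilon)$.

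Given $q$, the actual momentum $p_{1/2}=\tilde p-\frac\epsilon2\nabla V(q)$ is a translate of the Gaussian vector $\tilde p$. The likelihood ratio has second moment $\exp(\epsilon^2|\nabla V(q)|^2/4)$. Apply Cauchy–Schwarz on $\{\epsilon|\nabla V|\le1\}$, whose complement has probability $\mathcal O(\epsilon^2)$. Since $P\le CP_0$, we obtain
$$\mathbb E_P[1\wedge Y(q_0,p_{1/2})]=o(\epsilon).\tag{26}$$

With $\vartheta$ and $c_\epsilon$ as in Appendix A.3 and $z_0=(q,p)$,
$$\Delta_k^0=\frac{\epsilon^2}8\Big[\sin^2(k\vartheta)\big(c_\epsilon^2|p|^2-|q|^2\big)+c_\epsilon\sin(2k\vartheta)\,q\cdot p\Big].$$
Under $P_0$, the variable $\max_k|\Delta_k^0|$ is therefore tight, and the same holds under $P$. Since $c_\epsilon^2=1+\epsilon^2/4+\mathcal O(\epsilon^4)$, the central limit theorem shows that $\Delta_L^0$ converges in law to $\mathcal N(v/2,v)$ under $P_0$.

For fixed $K$, let
$$S=\sum_{l<L}\big(1\wedge Y(q_l,p_{l+1/2})\big)\mathbf 1\{\Delta_l\le K\}.$$
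By (3) and (26), $\mathbb E_PS\to0$. Suppose that $S<1$ and $\max_k|\Delta_k^0|\le K-1$. Induction on $k$ in (25) then gives $\Delta_k\le K$ and $|\Delta_k-\Delta_k^0|\le S$ for all $k\le L$. Hence $\Delta_L-\Delta_L^0\to0$ in $P$-probability.

**Passing to the posterior.** The variable $\Delta_L^0$ depends only on $|q|$, $|p|$ and $p\cdot q/|q|$. Under $P_0$ it is therefore independent of $\check q=\sqrt d\,q/|q|$. By (i), for $\delta\le1/2$,
$$\mathbb E_{P_0}\sup_{|t-1|\le\delta}|V(tq)-V(q)|\le\int_{1-\delta}^{1+\delta}\mathbb E_{P_0}|q\cdot\nabla V(tq)|\,dt\le C\delta.$$
Since $|q|/\sqrt d\to1$ in probability, $e^{-V(q)}-e^{-V(\check q)}\to0$ in $L^1(P_0)$. The normalizing constant is bounded below, so reweighting by $e^{-V}$ does not change the limit law of $\Delta_L^0$. ∎

### A.5 Proof of Proposition 3.5

When $\lambda=m^{\gamma-1}$, we have $m\lambda^2\epsilon^2=m^{2\gamma-1}\epsilon^2$. The limits in (a)–(c) follow by substitution into Theorem 3.3.

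Write $x=\sqrt v/2$ as a function of $\ell$. The efficiency $2\ell\,\Phi(-x)$ tends to zero as $\ell\to0$ and as $\ell\to\infty$. At a maximum,
$$\frac{x\,\Phi'(x)}{\Phi(-x)}=\Big(\frac{d\log x}{d\log\ell}\Big)^{-1}.$$
The left side is strictly increasing for $x>0$. In (a) the right side is $1/2$, which gives $x\approx0.452$ and $2\Phi(-x)\approx0.651$. In (b) it is $1$, which gives $x\approx0.752$ and $2\Phi(-x)\approx0.452$. In (c) it lies strictly between $1/2$ and $1$.

If (d) failed, the difference would stay away from zero along some sequence with $\lambda\to0$ and $m\lambda^4\to\infty$. Along that sequence, $m\epsilon^4=\ell^4/(m\lambda^4)\to0$ and $m\lambda^2\epsilon^2=\ell^2$. This contradicts Theorem 3.3 with $v=\Sigma_{\rm R}\ell^2$. ∎
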